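# Online Non-stochastic Control Against All Steady Regimes with a Planning Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online non-stochastic control of a known stabilizable linear system whose costs are Lipschitz, possibly non-convex, and fixed in advance by an adversary. Recent work competes with the best equilibrium that an affine controller can hold. We compete with the best *steady regime*, meaning any probability law on a given ball that some controller leaves invariant in the undisturbed system. This covers limit cycles of every period, as well as chaotic motions. Our algorithm makes one call per step to a finite-horizon planning oracle for a finite-precision model of the system. With a sufficiently accurate oracle, its expected regret is $\tilde O(\sqrt{\tau NT})$, where $N$ is the state dimension and $\tau$ is the recovery time of one stabilizing gain. A lower bound for shift registers, including single-input ones, matches this up to logarithmic factors. The main tool is a perturbed leader whose noise at stage $i$ of a plan is scaled by the largest power of two dividing $i$. The same tool gives near-optimal regret for online shortest paths in layered graphs, with one shortest-path computation per round.

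## I. Introduction

Online non-stochastic control (ONC) asks how well a system can be operated when its costs follow no statistical model and are revealed only after each decision [1]. In the standard version, the state $x_t\in\mathbb R^N$ obeys

$$x_{t+1}=Ax_t+Bu_t+w_t, \tag{1}$$

with input $u_t\in\mathbb R^M$ and disturbance $w_t$. The learner pays $\sum_{t=1}^T f_t(x_t)$ and is compared with the best member of a benchmark class in hindsight.

Hebbar and Langbort [2] proposed the equilibria held by constant inputs as a benchmark. Hebbar, Hutchinson, Alizadeh and Langbort [3] then asked whether this steady-state benchmark can be made richer. They obtained $O(\sqrt T)$ regret against the equilibria of strongly stabilizing affine controllers, using Follow-the-Perturbed-Leader (FTPL) with a non-convex optimization oracle. They observed that their method tolerates non-convex costs, and they suggested dynamic feedback as the next step.

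Equilibria leave little room for such extensions. Whatever controller holds it, an equilibrium satisfies $(I-A)z\in\operatorname{range}B$, which confines it to a subspace of dimension at most $M$. Yet under non-convex costs the best way to run a plant is often to keep it moving, as is well known in economic model predictive control [4]. We therefore impose the steady-state equation only in distribution:

$$z\sim\mu\qquad\text{and}\qquad Az+Bu\sim\mu\quad\text{for some random input }u. \tag{2}$$

Every bounded long-run behavior of every controller, including nonlinear, dynamic and randomized ones, is described by such a law $\mu$. Can one compete with all of them at the rate $\sqrt T$, using only offline optimization?

The available methods fall short in different ways. Mirror descent over occupation measures [5], [6] keeps a variable for every point of a grid, and there are exponentially many in $N$. FTPL can be applied to trajectories of length $p$, but these have $pN$ coordinates, and the Gaussian-width analysis in [7, Ch. 14] then gives regret of order $\sqrt{pNT}$. Restarting the trajectory every $p$ steps adds order $T/p$, so the best choice of $p$ leaves $T^{2/3}$.

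We show that the answer is yes, up to logarithmic factors. The system is known and stabilizable, the costs are $L$-Lipschitz and fully revealed after each step, and the adversary is oblivious.

1. One approximate planning call per step gives expected regret $\tilde O(LD\sqrt{\tau NT})$, plus a term linear in the planning error, against all laws (2) on a ball of radius $D$ (Theorem 6).
2. The reason is a general result on layered graphs with $p$ layers of $n$ vertices and vertex losses in $[0,1]$. A suitably perturbed leader has regret $O(p\log(2p)\sqrt{T\log n})$ and changes slowly (Theorem 7). The best previous FTPL bound known to us with logarithmic dependence on $n$ is $O(p^{3/2}\sqrt{T\log n})$ [8].
3. On a family of shift registers, every controller has regret $\Omega(LD\sqrt{\tau NT})$, even when there is a single input (Theorem 8).

With bounded adversarial disturbances, the guarantee extends to every regime superposed with the disturbance response of any strongly stabilizing gain, at the price of a larger dimension factor (Theorem 9).

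### A. Other related literature

Stationary distributions are a classical benchmark in online Markov decision processes [9], and cycles play this role in the deterministic case [10]. Those algorithms work with an explicit list of states. For paths, the optimal rate $p\sqrt{T\log n}$ is attained by entropic projection onto the flow polytope [5], [6]. Theorem 7 attains it within a factor $O(\log(2p))$ without representing that polytope.

FTPL was developed for linear losses in [11] and for non-convex losses in [12], [13], [7]. Low-dimensional perturbations of large decision sets appear in [14]. Without perturbations, an optimization oracle does not suffice for efficient learning [15].

Our analysis uses an isolation lemma in the spirit of [16], proved by Gaussian smoothing as in [7]. Weights on the middle layers of a dyadic recursion were used in [17] to make shortest paths unique. What we add is a choice of scales under which the cost of a path grows with its Hamming distance from the optimum.

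We follow changing references with one fixed gain. This is an instance of the counterfactual tracking of Xu [18], who treats general policy classes with convex costs. Exponential weights over our trajectories would pay for their log-cardinality, which grows linearly in $p$.

### B. Paper Roadmap

Section II defines steady regimes and the regret. Section III describes the algorithm, Section IV states its guarantee, and Section V gives the lower bound. The Appendix treats disturbances and contains the detailed proofs.

## II. Problem Setup

The matrices $A,B$ are known, and inputs are unconstrained. Norms are Euclidean or spectral. Fix a gain $K_0$ for which $A_0=A-BK_0$ is Schur stable, and define the *recovery time*

$$\tau=\sum_{j\ge0}\|A_0^j\|\ \ge 1 .$$

If $K_0$ is $(\gamma,\kappa)$-strongly stabilizing in the sense of [3], then $\tau\le\kappa/\gamma$.

**Assumption 1 (No disturbances).** We have $w_t=0$ for all $t$.

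Appendix A removes this assumption. At step $t$ the learner observes $x_t$, chooses $u_t$, and then learns the function $f_t$. All costs are fixed before the first step.

### A. Notion of Regret

Fix $D>0$ and let $\mathcal B=\{z:\|z\|\le D\}$.

**Definition 2 (Steady regime).** A probability measure $\mu$ on $\mathcal B$ is a *steady regime* if some random pair $(z,u)$ satisfies (2). The set of steady regimes is denoted by $\mathcal M$.

The regret against $\mathcal M$ is

$$\mathcal R_{\mathcal M}(T)=\sum_{t=1}^T f_t(x_t)-\inf_{\mu\in\mathcal M}\sum_{t=1}^T\int f_t\,d\mu . \tag{3}$$

The point masses in $\mathcal M$ are the equilibria in $\mathcal B$. Hence $\mathcal M$ contains the benchmark of [3] once $D$ bounds that set. It also contains the uniform law on every periodic orbit in $\mathcal B$.

More generally, consider any infinite trajectory in $\mathcal B$. Each weak limit point of the empirical laws of its consecutive pairs $(z,z')$ has equal marginals. It is also supported on the closed set where $z'-Az\in\operatorname{range}B$. So every limiting empirical law of the trajectory is a steady regime.

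**Remark 1.** The mean of a regime is an equilibrium. For convex costs, Jensen's inequality therefore reduces (3) to regret against the equilibria in $\mathcal B$. For non-convex costs the two benchmarks can differ by order $T$. Take $x_{t+1}=(u_t,x_t^{(1)})$ and $f_t(x)=-|x^{(1)}-x^{(2)}|$. Every equilibrium costs $0$, whereas the orbit alternating between $\pm(1,-1)D/\sqrt2$ costs $-\sqrt2D$ per step.

**Remark 2.** The benchmark averages over the phase of an orbit. Sublinear regret is impossible if the comparator may choose both an arbitrary orbit and its phase. For $x_{t+1}=u_t$ and independent random costs $f_t(x)=\pm Lx$, a suitable orbit of period $T$ costs $-LDT$, while a bounded causal controller has expected cost zero.

### B. Assumptions

**Assumption 3 (Costs and horizon).** We have $\|x_1\|\le D$ and $T\ge\tau$. Each $f_t$ is $L$-Lipschitz on the ball of radius $3\tau D$.

Convexity is not assumed anywhere.

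## III. Online Control Algorithm

The set $\mathcal M$ is infinite-dimensional, so the algorithm works with finite *plans* of length $p$ instead. It moves along its current plan starting from a uniformly random phase.

Plans are computed in finite precision. Set

$$\delta=\frac{D}{(1+\|A\|)T},\qquad V=\mathcal B\cap\frac{\delta}{\sqrt N}\,\mathbb Z^N .$$

Let $\mathcal P$ consist of all $\mathbf z=(z_1,\dots,z_p)\in V^p$ such that

$$\operatorname{dist}(z_{i+1}-Az_i,\ \operatorname{range}B)\le D/T\qquad(1\le i<p). \tag{4}$$

The zero sequence belongs to $\mathcal P$.

**Definition 4 (Approximate planning oracle).** Given stage costs $c_1,\dots,c_p:V\to\mathbb R$, the oracle $\mathbb O_\epsilon$ returns a plan whose average cost $\frac1p\sum_i c_i(z_i)$ is within $\epsilon$ of the minimum over $\mathcal P$. It sees only its queries, but it may be randomized and may remember earlier queries.

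The difficulty is to keep consecutive plans close without distorting the objective. Noise of the same size at every stage serves these aims poorly. Two plans that differ at all $p$ stages are separated by noise of order only $\sqrt p$, while a plan with a free choice at each stage can collect noise of order $p$.

We use unequal sizes. Let $\nu(i)$ be the largest power of two dividing $i$, so that $\nu$ runs through $1,2,1,4,1,2,1,8,\dots$. Then

$$\sum_{i=1}^p\nu(i)\le p\log_2(2p), \tag{5}$$

$$\text{every nonempty interval }J\subseteq\{1,\dots,p\}\text{ contains an }i\text{ with }|J|\le2\nu(i). \tag{6}$$

For (5), at most $p/2^j$ indices have $\nu(i)=2^j$. For (6), let $i$ maximize $\nu$ on $J$. Both $i-\nu(i)$ and $i+\nu(i)$ are multiples of $2\nu(i)$, so neither lies in $J$.

The noise at a single stage must distinguish all states and still have a short description. A Reed–Solomon code provides this. For a prime $q\ge2d$ and $z\in\mathbb F_q^d$, define

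$$G_i(z)=\frac1{\sqrt{2d}}\sum_{j=1}^{2d}\xi_{i,j}\Big(\sum_{l=1}^d z^{(l)}j^{\,l-1}\bmod q\Big), \tag{7}$$

where all table entries $\xi_{i,j}(a)$, $a\in\mathbb F_q$, are independent standard Gaussians. Distinct polynomials of degree less than $d$ agree at fewer than $d$ points. Thus the $G_i$ are independent centered Gaussian fields with

$$\operatorname{Var}G_i(z)=1,\qquad\operatorname{Var}\big(G_i(z)-G_i(z')\big)\ge1\quad(z\ne z'). \tag{8}$$

For our grid, take $d=N$ and a prime $q$ with

$$2N(1+\|A\|)T<q\le4N(1+\|A\|)T,$$

which exists by Bertrand's postulate. The integer coordinates of a grid point have magnitude less than $q/2$. Reduction modulo $q$ therefore embeds $V$ in $\mathbb F_q^N$, and $\ln|V|\le N\ln q$.

> **Algorithm 1: Following the perturbed plan**
>
> **Parameters:** $p=\lceil\sqrt{\tau T}\rceil$ and $h=24LD\sqrt{2\tau T}$.
>
> Draw $G_1,\dots,G_p$. Independently draw $i_1$ uniformly from $\{1,\dots,p\}$. For $t=1,\dots,T$:
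>
> 1. Call $\mathbb O_\epsilon$ with $c_i=\sum_{s<t}f_s+h\,\nu(i)\,G_i$, and let $\mathbf z^t$ be its answer.
> 2. Set the reference $r_t=z^t_{i_t}$.
> 3. If $i_t<p$, set $v_t=B^+(z^t_{i_t+1}-Ar_t)$ and $i_{t+1}=i_t+1$. If $i_t=p$, set $v_t=-K_0r_t$ and $i_{t+1}=1$.
> 4. Apply $u_t=v_t-K_0(x_t-r_t)$ and observe $f_t$.

Here $B^+$ is the pseudoinverse. The feedback gain never changes, so stability requires no dwell time.

**Lemma 5 (Bounded state).** Under Assumptions 1 and 3, Algorithm 1 keeps $\|x_t\|\le3\tau D$ for all $t$.

*Proof.* If $i_t=p$, then $x_{t+1}=A_0x_t$. Otherwise

$$x_{t+1}=A_0x_t+(Ar_t+Bv_t)-A_0r_t,$$

and (4) gives $\|Ar_t+Bv_t\|\le2D$. Unrolling the recursion,

$$\|x_t\|\le D\|A_0^{t-1}\|+2D\sum_{j=0}^{t-2}\|A_0^j\|+D\sum_{j=1}^{t-1}\|A_0^j\|\le3\tau D.\qquad\blacksquare$$

**Remark 3.** The algorithm never enumerates $V$. It stores $2Npq$ Gaussians, and its work outside the oracle is polynomial in $N,M,T$ and $\|A\|$. The oracle is stronger than that of [3], since it optimizes over trajectories and receives nonlinear perturbations. We do not claim that it runs in polynomial time. Some planning is unavoidable: when all $f_t$ coincide, small regret already means near-optimal average-cost control.

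## IV. Regret Result

Let $\mathcal T_p$ be the set of exact undisturbed trajectories $(y_1,\dots,y_p)\in\mathcal B^p$, with arbitrary initial state and inputs.

**Theorem 6.** Under Assumptions 1 and 3, Algorithm 1 satisfies

$$\begin{aligned}
\mathbb E\,\mathcal R_{\mathcal M}(T)
&\le\mathbb E\sum_{t=1}^Tf_t(x_t)-\min_{\mathbf y\in\mathcal T_p}\frac1p\sum_{i=1}^p\sum_{t=1}^Tf_t(y_i)\\
&\le100\,LD\log_2(2T)\sqrt{\tau NT\ln q}+6\tau\epsilon T .
\end{aligned}$$

In particular, $\epsilon\le LD/\sqrt{\tau T}$ gives expected regret $\tilde O(LD\sqrt{\tau NT})$.

*Proof (sketch).* The complete proof is in Appendix D. Since the phase is uniform, the expected cost of the reference is the average cost of the plan. The tracking error is governed by the fraction of stages at which consecutive plans differ.

Two optimal plans differ on a union of intervals. Each interval can be exchanged between the plans separately, so each is a near-tie, with a gap at most proportional to its length. By (6), the interval contains a stage whose noise is at least proportional to that length. A near-tie at such a stage has probability $O(LD\sqrt{\ln|V|}/h)$, *whatever the length*. By (5), providing this noise at all scales costs only a logarithmic factor. $\square$

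This argument does not depend on linear dynamics. We state it separately, writing $d_H$ for the number of stages at which two sequences differ.

**Theorem 7 (Online shortest paths).** Let $V\subseteq\mathbb F_q^d$ have $n$ elements, with $q\ge2d$ prime. For arbitrary edge sets $E_i\subseteq V^2$, let

$$\mathcal P=\{\mathbf z\in V^p:(z_i,z_{i+1})\in E_i\text{ for all }i<p\},$$

and assume that $\mathcal P$ is nonempty. Fix losses $\ell_t(\mathbf z)=\sum_i\ell_{t,i}(z_i)$ in advance, with each $\ell_{t,i}$ taking values in an interval of length one.

Let $\beta\ge1$ and $\eta=12\sqrt{\beta T}$. For $1\le t\le T+1$, let $\mathbf z^t\in\mathcal P$ minimize

$$\Psi_t(\mathbf z)=\sum_{s<t}\ell_s(\mathbf z)+\eta\sum_{i=1}^p\nu(i)G_i(z_i)$$

up to an additive error $\alpha$. Then

$$\begin{aligned}
&\mathbb E\Big[\sum_{t=1}^T\ell_t(\mathbf z^t)-\min_{\mathbf z\in\mathcal P}\sum_{t=1}^T\ell_t(\mathbf z)+(\beta-1)\sum_{t=1}^Td_H(\mathbf z^t,\mathbf z^{t+1})\Big]\\
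&\qquad\le33\,p\log_2(2p)\sqrt{\beta T\ln n}+3\beta\alpha T .
\end{aligned}$$

Taking vertices to be state–action pairs, this applies to episodic control of any known finite deterministic system. The noise tables have size polynomial in $p$ and in the bit length of a vertex.

For $\beta=1$ and $\alpha=0$, the bound is optimal up to a factor $O(\log(2p))$ when $T\ge\ln n$. Indeed, $n$ disjoint paths encode prediction with $n$ experts and losses in $[0,p]$, whose minimax regret has order $p\sqrt{T\ln n}$ [19].

**Remark 4.** For i.i.d. costs with finite mean $\bar f$, no causal controller confined to $\mathcal B$ does substantially better than Algorithm 1. Let $m$ be the smallest average of $\bar f$ along a trajectory in $\mathcal T_p$. By Theorem 6, the algorithm's expected cost is at most $Tm$ plus the stated bound. The other controller has expected cost $\mathbb E\sum_t\bar f(x_t)$. Cutting its trajectory into segments of length $p$ shows that this is at least $Tm-2LDp$.

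## V. Lower Bound

Equilibria occupy at most $M$ dimensions, but Theorem 6 involves $N$. This is necessary for steady regimes.

Consider $M$ shift registers, each of integer length $\tau$. At every step, each register moves its contents forward by one cell, discards the last cell, and writes its input into the first. Then $N=M\tau$, and $K_0=0$ has recovery time exactly $\tau$.

**Theorem 8.** There is a universal $c>0$ with the following property. For the system above, suppose that $N\ge80$ and $T\ge\tau N$. For every randomized controller, regardless of its computational resources, there are globally $L$-Lipschitz costs, fixed in advance, such that

$$\mathbb E\,\mathcal R_{\mathcal M}(T)\ge c\,LD\sqrt{\tau NT}.$$

The proof, in Appendix E, uses exponentially many well-separated periodic orbits. Theorem 6 is thus optimal up to logarithmic factors on this family, from the fully actuated case $\tau=1$ to the single-input case $\tau=N$.

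## VI. Conclusion

The steady-state benchmark can be enlarged from equilibria to all invariant laws on a ball while retaining $\tilde O(\sqrt T)$ regret and polynomial dependence on the dimension. One offline planning call per step suffices, provided that the noise is distributed across the stages of the plan at dyadic scales.

We do not know whether perturbations that are linear in the state can achieve the same rate, or whether the factor $\log(2p)$ in Theorem 7 is necessary. Our exchange argument also relies on deterministic transitions. Extending it to planners that return feedback policies for noisy systems remains open.

## Appendix

### A. Extension to non-zero disturbances

We use superposition as in [2], [3], and additionally learn the gain that responds to the disturbance. Suppose that the $w_t$ are fixed in advance with $\|w_t\|\le\omega$. Suppose also that the costs are globally $L$-Lipschitz, $\|x_1\|\le D$, and $T\ge\tau$.

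Let $\mathcal K$ be the set of gains satisfying $\|(A-BK)^j\|\le\kappa(1-\gamma)^j$ for all $j\ge0$. It contains all $(\gamma,\kappa)$-strongly stabilizing gains. For $K\in\mathcal K$, put

$$x_1^K=0,\qquad x_{t+1}^K=(A-BK)x_t^K+w_t .$$

The learner can compute $x_t^K$ at step $t$, and $\|x_t^K\|\le\kappa\omega/\gamma$. Write $D'=D+\kappa\omega/\gamma$.

**Theorem 9.** Let $\mathcal K'\subseteq\mathcal K$ be finite and nonempty. With one call per step to an $\epsilon$-approximate oracle that optimizes jointly over $\mathcal P\times\mathcal K'$, the learner can ensure

$$\begin{aligned}
&\mathbb E\sum_tf_t(x_t)-\min_{K\in\mathcal K'}\inf_{\mu\in\mathcal M}\sum_t\int f_t(z+x_t^K)\,d\mu(z)\\
&\qquad\le100\,LD'\log_2(2T)\sqrt{\tau T\,(N\ln q+\ln|\mathcal K'|)}+6\tau\epsilon T .
\end{aligned}$$

*Proof.* Use vertices $(z,K)\in V\times\mathcal K'$, with edges that satisfy (4) and preserve $K$. Encode the vertices injectively over a sufficiently large prime field to define (7). Give $(z,K)$ the cost $f_t(z+x_t^K)$, and replace $D$ by $D'$ in $h$.

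Let $(\mathbf z^t,K^t)$ be the oracle's answer. Compute $r_t$ and $v_t$ from $\mathbf z^t$ as before, and apply

$$u_t=v_t-K^tx_t^{K^t}-K_0e_t,\qquad e_t=x_t-r_t-x_t^{K^t}.$$

Substitution in (1) gives

$$e_{t+1}=A_0e_t+(Ar_t+Bv_t-r_{t+1})+\big(x_{t+1}^{K^t}-x_{t+1}^{K^{t+1}}\big).$$

The last term has norm at most $2\kappa\omega/\gamma$. It vanishes unless the gain changes, in which case all $p$ vertices of the plan change. Hence the proof of Lemma 12 applies with $D'$ in place of $D$. Appendix D then applies with $\ell_{t,i}(z,K)=f_t(z+x_t^K)/(2LD')$ and $n=|V|\,|\mathcal K'|$. $\blacksquare$

To cover all of $\mathcal K$, choose $\mathcal K'$ so that its closed-loop matrices form a maximal $\theta$-separated subset of $\{A-BK:K\in\mathcal K\}$, where $\theta=\gamma/(\kappa T)$. These matrices have norm at most $\kappa$ and lie in an affine space of dimension at most $MN$. A volume comparison gives

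$$\ln|\mathcal K'|\le MN\ln(1+4\kappa^2T/\gamma).$$

Replacing $K$ by its nearest representative changes $x_t^K$ by at most $(\kappa/\gamma)\theta(\kappa\omega/\gamma)\le D'/T$. This adds at most $LD'$ to the bound.

In particular, an affine controller with gain $K\in\mathcal K$ and equilibrium $z\in\mathcal B$ has the disturbed trajectory $z+x_t^K+(A-BK)^{t-1}(x_1-z)$. Its actual cost is therefore covered, up to a further $2LD\kappa/\gamma$.

### B. Some Helpful Lemmas

For $X:V\to\mathbb R\cup\{+\infty\}$ with at least one finite value, let $\operatorname{gap}(X)$ be the second-smallest value minus the smallest, counting multiplicity. It is $+\infty$ if only one value is finite.

**Lemma 10 (Isolation at one stage).** Let $|V|=n$, and let $G$ be a centered Gaussian field satisfying (8). For every deterministic $c:V\to\mathbb R\cup\{+\infty\}$ with a finite value, and all $s,g>0$,

$$\Pr\{\operatorname{gap}(c+sG)\le g\}\le 8g\sqrt{\ln n}\,/s .$$

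*Proof.* Put $X=c+sG$, let $G'$ be an independent copy of $G$, and define

$$Q=\mathbb E\min X-\mathbb E\min(X+2gG').$$

The field $X+2gG'$ has the same law as $c+s'G$, where $s'=\sqrt{s^2+4g^2}\le s+2g^2/s$. Since $\mathbb E\max(-G)\le\sqrt{2\ln n}$,

$$Q\le(s'-s)\sqrt{2\ln n}\le\frac{2g^2}{s}\sqrt{2\ln n}. \tag{9}$$

Now condition on $G$, and let $z$ minimize $X$. We always have $\min(X+2gG')\le X(z)+2gG'(z)$. If $\operatorname{gap}(X)\le g$ and $z'$ is the runner-up, then

$$\min(X+2gG')\le X(z)+2gG'(z)-g\big(2(G'(z)-G'(z'))-1\big)_+ .$$

The variable $G'(z)$ is centered, and $G'(z)-G'(z')$ is a centered Gaussian of variance at least one. For a standard Gaussian $\zeta$, we have $\mathbb E(2\zeta-1)_+>0.39$, and this expectation increases with the variance. Therefore

$$Q\ge0.39\,g\Pr\{\operatorname{gap}(X)\le g\}.$$

Combine this with (9) and use $2\sqrt2/0.39<8$. $\blacksquare$

**Lemma 11 (Isolation of a path).** In the setting of Theorem 7, let

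$$\Psi(\mathbf z)=\sum_i\big[c_i(z_i)+\eta\nu(i)G_i(z_i)\big]$$

with deterministic $c_i$, and let $\mathbf z^*$ minimize $\Psi$ on $\mathcal P$. There is a random variable $Y\ge0$ with

$$\mathbb EY\le64\,p\log_2(2p)\sqrt{\ln n}\,/\eta$$

such that, simultaneously for all $\mathbf z\in\mathcal P$,

$$\Psi(\mathbf z)-\Psi(\mathbf z^*)\ge2\big(d_H(\mathbf z,\mathbf z^*)-Y\big). \tag{10}$$

*Proof.* For each stage $i$, define

$$X_i(z)=\min\{\Psi(\mathbf z):\mathbf z\in\mathcal P,\ z_i=z\},$$

with value $+\infty$ if there is no such path. Call $i$ *fragile* if $\operatorname{gap}(X_i)\le4\nu(i)$.

The function $X_i-\eta\nu(i)G_i$ depends only on the fields $G_j$ with $j\ne i$. Conditioning on these fields and applying Lemma 10 gives

$$\Pr\{i\text{ is fragile}\}\le\frac{8\cdot4\nu(i)\sqrt{\ln n}}{\eta\nu(i)}=\frac{32\sqrt{\ln n}}{\eta}.$$

Set $Y=\sum_{i\text{ fragile}}2\nu(i)$. The bound on $\mathbb EY$ follows from (5).

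Now fix $\mathbf z\in\mathcal P$, and split $\{i:z_i\ne z_i^*\}$ into maximal intervals $J$. Let $\mathbf z^J$ equal $\mathbf z$ on $J$ and $\mathbf z^*$ elsewhere. The two paths agree at the stages adjacent to $J$, so every consecutive pair of $\mathbf z^J$ belongs to one of them. Hence $\mathbf z^J\in\mathcal P$, and

$$g_J:=\Psi(\mathbf z^J)-\Psi(\mathbf z^*)\ge0,\qquad\sum_Jg_J=\Psi(\mathbf z)-\Psi(\mathbf z^*).$$

By (6), choose $i(J)\in J$ with $|J|\le2\nu(i(J))$. If $i=i(J)$ is not fragile, then $z_i\ne z_i^*$ implies

$$g_J\ge X_i(z_i)-X_i(z_i^*)\ge\operatorname{gap}(X_i)>4\nu(i)\ge2|J| .$$

The remaining intervals have distinct fragile representatives, so their total length is at most $Y$. Summing over $J$ proves (10). $\blacksquare$

The last plan $\mathbf z^{T+1}$ below is used only in the analysis.

**Lemma 12 (Tracking).** Under Assumptions 1 and 3, Algorithm 1 satisfies

$$\mathbb E\sum_{t=1}^T\|x_t-r_t\|\le3\tau D+\frac{2\tau D}{p}\Big(T+\mathbb E\sum_{t=1}^Td_H(\mathbf z^t,\mathbf z^{t+1})\Big).$$

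*Proof.* The error $e_t=x_t-r_t$ obeys

$$e_{t+1}=A_0e_t+\Delta_t,\qquad\Delta_t=Ar_t+Bv_t-r_{t+1}.$$

Write $\|x\|_*=\sum_{j\ge0}\|A_0^jx\|$. Both $\|x\|_*$ and $\|A_0x\|_*$ are at most $\tau\|x\|$. Unrolling the recursion gives

$$\sum_{t=1}^T\|e_t\|\le\|e_1\|_*+\sum_{t<T}\|\Delta_t\|_*,\qquad\|e_1\|_*\le2\tau D .$$

If $i_t=p$, then $\Delta_t=A_0r_t-r_{t+1}$, so $\|\Delta_t\|_*\le2\tau D$. Otherwise (4) gives

$$\|\Delta_t\|_*\le\frac{\tau D}{T}+2\tau D\,\mathbf 1\{z^t_{i_t+1}\ne z^{t+1}_{i_t+1}\}.$$

The oracle's queries do not depend on the phase. Conditional on all the plans, $i_t$ is therefore uniform, and the conditional expectation of $\|\Delta_t\|_*$ is at most

$$\frac{\tau D}{T}+\frac{2\tau D}{p}\big(1+d_H(\mathbf z^t,\mathbf z^{t+1})\big).$$

Summing over $t$ completes the proof. $\blacksquare$

### C. Proof of Theorem 7

Write $\Lambda=p\log_2(2p)\sqrt{\ln n}$.

**Bounding the movement.** Apply Lemma 11 to $\Psi_t$, with minimizer $\mathbf z^*$ and random variable $Y$. Approximate optimality of $\mathbf z^t$ gives

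$$d_H(\mathbf z^t,\mathbf z^*)\le Y+\alpha/2 .$$

Since $\Psi_{t+1}=\Psi_t+\ell_t$, approximate optimality of $\mathbf z^{t+1}$ gives

$$\Psi_t(\mathbf z^{t+1})-\Psi_t(\mathbf z^*)\le\alpha+\ell_t(\mathbf z^*)-\ell_t(\mathbf z^{t+1})\le\alpha+d_H(\mathbf z^{t+1},\mathbf z^*).$$

Together with (10), this yields $d_H(\mathbf z^{t+1},\mathbf z^*)\le2Y+\alpha$. By the triangle inequality,

$$\mathbb E\,d_H(\mathbf z^t,\mathbf z^{t+1})\le192\Lambda/\eta+3\alpha/2 . \tag{11}$$

**Bounding the loss of the next leader.** We have

$$\ell_t(\mathbf z^{t+1})=\Psi_{t+1}(\mathbf z^{t+1})-\Psi_t(\mathbf z^{t+1})\le\min\Psi_{t+1}-\min\Psi_t+\alpha .$$

Evaluating $\Psi_{T+1}$ at a fixed optimal comparator shows that $\mathbb E\min\Psi_{T+1}\le\min_{\mathcal P}\sum_t\ell_t$. Also, (5) gives

$$-\mathbb E\min\Psi_1\le\eta\sum_i\nu(i)\,\mathbb E\max(-G_i)\le\sqrt2\,\eta\Lambda .$$

Telescoping therefore yields

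$$\mathbb E\sum_t\ell_t(\mathbf z^{t+1})-\min_{\mathcal P}\sum_t\ell_t\le\sqrt2\,\eta\Lambda+\alpha T . \tag{12}$$

**Putting the terms together.** Use $\ell_t(\mathbf z^t)\le\ell_t(\mathbf z^{t+1})+d_H(\mathbf z^t,\mathbf z^{t+1})$. By (11) and (12), the quantity in the theorem is at most

$$\sqrt2\,\eta\Lambda+\alpha T+\beta T\Big(\frac{192\Lambda}{\eta}+\frac{3\alpha}2\Big)\le(12\sqrt2+16)\Lambda\sqrt{\beta T}+3\beta\alpha T .$$

Finally, $12\sqrt2+16<33$. $\blacksquare$

### D. Proof of Theorem 6

Write $F=\sum_{t=1}^Tf_t$ and $F^*=\min_{\mathbf y\in\mathcal T_p}\frac1p\sum_iF(y_i)$.

**From regimes to trajectories.** Let $\mu\in\mathcal M$, with $(z,u)$ as in (2). The conditional law of $Az+Bu$ given $z$ is a Markov kernel preserving $\mu$. Run this chain from $y_1\sim\mu$. Then $(y_1,\dots,y_p)\in\mathcal T_p$ almost surely, and each $y_i$ has law $\mu$. Hence

$$\int F\,d\mu=\mathbb E\,\frac1p\sum_iF(y_i)\ge F^* .$$

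This proves the first inequality of the theorem.

**From trajectories to plans.** Given $\mathbf y\in\mathcal T_p$, round each coordinate toward zero to the grid. Each state remains in $\mathcal B$ and moves by at most $\delta$. The resulting sequence satisfies (4), because $(1+\|A\|)\delta=D/T$. Consequently,

$$\min_{\mathbf z\in\mathcal P}\frac1p\sum_iF(z_i)\le F^*+L\delta T\le F^*+LD . \tag{13}$$

**From plans to the system.** The phase is uniform and independent of the plans. By Lemmas 5 and 12,

$$\begin{aligned}
\mathbb E\sum_tf_t(x_t)\le{}&\frac1p\,\mathbb E\Big[\sum_t\sum_if_t(z_i^t)+2LD\tau\sum_td_H(\mathbf z^t,\mathbf z^{t+1})\Big]\\
&+3LD\tau+\frac{2LD\tau T}{p}.
\end{aligned} \tag{14}$$

Apply Theorem 7 with

$$\ell_{t,i}=\frac{f_t}{2LD},\qquad\beta=2\tau,\qquad\alpha=\frac{p\epsilon}{2LD}.$$

These losses have oscillation at most one on $V$. Moreover, $h=2LD\eta$ and $\beta-1\ge\tau$. Multiplying the conclusion of Theorem 7 by $2LD/p$, and using (13) and (14), gives

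$$\begin{aligned}
\mathbb E\sum_tf_t(x_t)-F^*\le{}&66\sqrt2\,LD\log_2(2p)\sqrt{\tau TN\ln q}+6\tau\epsilon T\\
&+LD\Big(1+3\tau+\frac{2\tau T}p\Big).
\end{aligned}$$

Since $1\le\tau\le T$ and $p=\lceil\sqrt{\tau T}\rceil$, we have $p\le T$, and the last term is at most $6LD\sqrt{\tau T}$. The result follows from $66\sqrt2+6<100$ and $\log_2(2T)\sqrt{N\ln q}\ge1$. $\blacksquare$

### E. Proof of Theorem 8

We use the following standard estimate behind the experts lower bound (see [19]). For a universal $c_0>0$, the expected maximum of $m$ independent sums of $b$ independent uniform signs is at least $c_0\sqrt{b\ln m}$ whenever $2\le m\le e^b$.

**Separated orbits.** Let $S$ shift all registers cyclically by one cell. This is an isometry. The system realizes it when each input copies the last cell of its register.

Choose words in $\{\pm D/\sqrt N\}^N$ greedily. After each choice, remove all words at Hamming distance less than $N/4$ from any cyclic shift of the chosen word. By Hoeffding's inequality, each choice removes at most a fraction $\tau e^{-N/8}$ of the words. Since $\tau\le N\le e^{N/16}$, we can choose $m=\lceil e^{N/16}\rceil$ words.

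Their orbits $O_1,\dots,O_m$ under $S$ lie in $\mathcal B$ and are at mutual Euclidean distance at least $D$. The uniform law on each orbit is a steady regime.

**Costs.** Following the block construction used for delayed prediction [20], set $H=\lceil\tau/128\rceil$ and divide time into $b=\lfloor T/H\rfloor\ge N$ blocks of length $H$. Any remaining steps have zero cost.

In each block, declare each orbit *active* independently with probability $1/2$, and let $U$ be the union of the active orbits. Let $\tilde x$ denote $x$ with every coordinate clipped to $[-D/\sqrt N,D/\sqrt N]$. Throughout the block, use

$$f_t(x)=L\min\{D/4,\ \operatorname{dist}(\tilde x,U)\},$$

where the distance to the empty set is infinite. This function is globally $L$-Lipschitz. It equals $0$ on active orbits and $LD/4$ on inactive ones.

**The learner's cost.** Consider a block starting at $t_0$. For $0\le j<H$, the states $x_{t_0+j}$ and $S^jx_{t_0}$ differ in at most $jM<N/128$ coordinates, whatever the inputs. Their clipped versions are therefore at distance less than $D/4$.

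Suppose that $\tilde x_{t_0+j}$ is at distance less than $D/4$ from an orbit. Since orbits are invariant under $S$, the point $\tilde x_{t_0}$ is at distance less than $D/2$ from that orbit. At most one orbit has this property. It is determined by $x_{t_0}$, and hence independently of the active set for this block.

Thus, with probability at least $1/2$, the learner pays $LD/4$ at every step of the block. Its expected total cost is at least $LDHb/8$.

**The benchmark's cost.** The numbers of inactive blocks for the different orbits are independent $\operatorname{Bin}(b,1/2)$ variables. Since $2\le m\le e^b$, the expected cost of the best orbit is at most

$$\frac{LDH}{4}\Big(\frac b2-\frac{c_0}2\sqrt{b\ln m}\Big).$$

The expected regret is therefore at least $\frac{c_0}{8}LD\sqrt{H^2b\ln m}$. We have $H^2b\ge HT/2\ge\tau T/256$ and $\ln m\ge N/16$, so this is at least $\frac{c_0}{512}LD\sqrt{\tau NT}$. Some fixed realization of the active sets attains this bound. $\blacksquare$

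## References

[1] N. Agarwal, B. Bullins, E. Hazan, S. Kakade and K. Singh, "Online control with adversarial disturbances," *ICML*, 2019.

[2] V. Hebbar and C. Langbort, "Revisiting regret benchmarks in online non-stochastic control," arXiv:2504.16581, 2025.

[3] V. Hebbar, S. Hutchinson, M. Alizadeh and C. Langbort, "Steady-state based approach to online non-stochastic control," arXiv:2604.17686, 2026.

[4] D. Angeli, R. Amrit and J. B. Rawlings, "On average performance and stability of economic model predictive control," *IEEE Trans. Automatic Control*, 2012.

[5] W. Koolen, M. Warmuth and J. Kivinen, "Hedging structured concepts," *COLT*, 2010.

[6] A. Zimin and G. Neu, "Online learning in episodic Markovian decision processes by relative entropy policy search," *NeurIPS*, 2013.

[7] E. Hazan, *Introduction to Online Convex Optimization*, arXiv:1909.05207, revised version.

[8] G. Neu and G. Bartók, "Importance weighting without importance weights: An efficient algorithm for combinatorial semi-bandits," *JMLR*, 2016.

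[9] E. Even-Dar, S. Kakade and Y. Mansour, "Online Markov decision processes," *Mathematics of Operations Research*, 2009.

[10] O. Dekel and E. Hazan, "Better rates for any adversarial deterministic MDP," *ICML*, 2013.

[11] A. Kalai and S. Vempala, "Efficient algorithms for online decision problems," *J. Computer and System Sciences*, 2005.

[12] N. Agarwal, A. Gonen and E. Hazan, "Learning in non-convex games with an optimization oracle," *COLT*, 2019.

[13] A. S. Suggala and P. Netrapalli, "Online non-convex learning: Following the perturbed leader is optimal," *ALT*, 2020.

[14] M. Dudík, N. Haghtalab, H. Luo, R. Schapire, V. Syrgkanis and J. Wortman Vaughan, "Oracle-efficient online learning and auction design," *J. ACM*, 2020.

[15] E. Hazan and T. Koren, "The computational power of optimization in online learning," *STOC*, 2016.

[16] K. Mulmuley, U. Vazirani and V. Vazirani, "Matching is as easy as matrix inversion," *Combinatorica*, 1987.

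[17] D. van Melkebeek and G. Prakriya, "Derandomizing isolation in space-bounded settings," *SIAM J. Computing*, 2019.

[18] Y. Xu, "Online control via counterfactual tracking," arXiv:2607.13029, 2026.

[19] F. Orabona and D. Pál, "Optimal non-asymptotic lower bound on the minimax regret of learning with expert advice," arXiv:1511.02176, 2015.

[20] M. Weinberger and E. Ordentlich, "On delayed prediction of individual sequences," *IEEE Trans. Information Theory*, 2002.
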